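# A Short Analysis of Randomized-Estimates Policies in Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear stochastic differential equation with unknown drift can be controlled by acting optimally for a randomly perturbed least-squares estimate. Shirani Faradonbeh and Shirani Faradonbeh bounded the squared estimation error of this policy by $T^{-1/2}\log T$ and its regret by $T^{1/2}\log T$. We give a short proof that also improves $\log T$ to $\log^{1/2+\varepsilon}T$. The policy projects its estimates onto a stabilizing set, and a counterexample shows that the original statement is false for some permitted sets. We prove the bounds almost surely for all rounded convex sets when the state dimension is at least two. For arbitrary dimensions and any closed set with the true parameter in its interior, we determine the event on which they hold.

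**Index Terms:** Adaptive Control; Regret Bounds; Randomized Estimates; Small-Ball Probability; Riccati Equation.

## I. Introduction

Linear diffusions with quadratic costs are a basic model for control in continuous time. When the drift is unknown, the controller has to learn it from the trajectory it is steering. A fixed linear feedback reveals only the closed-loop matrix. The feedback must therefore vary enough to identify the system while staying close enough to optimal to keep the cost low.

Early results concern consistency and the long-run average cost [2]. Square-root regret for randomly perturbed estimates was obtained in discrete time in [3], and in continuous time by Shirani Faradonbeh and Shirani Faradonbeh [1]. Their main result, [1, Theorem 4], is the subject of this paper. The shorter account in [4] treats a variant without projection, assumes stability, and imports its lemmas from [1]. Other work studies Thompson sampling [5] and policies that inject random inputs [6], [7].

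Theorem 1 below gives the bounds of [1] for the same algorithm, with a smaller power of the logarithm. The original statement cannot be proved verbatim, because the projection in the algorithm can cancel the randomization forever (Proposition 1). The proof in [1] does not account for this effect. We give a geometric condition that rules it out. Without that condition, provided the true parameter is interior to the stabilizing set, we recover the original conclusion on almost every sample path on which it is true (Corollary 1).

The argument in [1] uses eigenvalue perturbation for Jordan forms, policy differentiation, a self-normalized martingale bound, explicit Lipschitz constants, and tangent spaces of optimality manifolds. We replace these as follows.

1. Cauchy–Schwarz shows that least squares predicts each recently used closed-loop matrix accurately.
2. Solving the Riccati equation for the *system* shows that a perturbed estimate produces a well-spread feedback.
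3. One induction links these facts. Accurate estimates keep the feedbacks close together, nearby random feedbacks vary in all directions, and this makes the next estimate accurate.

The regret bound then follows by completing a square. Since the rates improve on those in [1], no constants need to be tracked.

Several ingredients are borrowed. The use of a fixed window of recent episodes and the Lyapunov identity for the state covariance come from [1]. The geometry of systems sharing an optimal feedback goes back to Polderman [8]. Combining a net with small-ball probabilities is standard for random matrices (see [9] for nets). The least-squares inequality and the completion of squares [10] are classical.

Section II states the problem, Section III presents the policy and its guarantees, and Section IV gives the counterexample. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. A matrix is *Hurwitz* if all its eigenvalues have negative real parts. As in [1], bounds are asymptotic and pathwise. Unless stated otherwise, the constants $c$ and those in $O(\cdot)$ may depend on the system and the sample path, and may change from line to line.

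## II. Problem Statement

The state $X_t\in\mathbb R^{d_X}$ starts from a fixed $X_0$ and obeys

$$dX_t=(A_\star X_t+B_\star U_t)\,dt+C\,dW_t, \tag{1}$$

where $U_t\in\mathbb R^{d_U}$ is the action and $W$ is a standard Brownian motion in $\mathbb R^{d_W}$. The running cost is $X_t^\top QX_t+U_t^\top RU_t$, with known $Q,R\succ0$. We regard parameters $\theta=[A,B]$ as points of $\mathbb R^N$, where $N=d_X(d_X+d_U)$. A parameter is *stabilizable* if $A+BL$ is Hurwitz for some $L$. The following is assumed throughout, as in [1].

**Assumption 1.** The true parameter $\theta_\star=[A_\star,B_\star]$ is stabilizable, and $CC^\top\succ0$.

For stabilizable $\theta$, the Riccati equation

$$A^\top K+KA=L^\top RL-Q,\qquad L=-R^{-1}B^\top K, \tag{2}$$

has a unique positive definite solution $K=\mathcal K(\theta)$, and the feedback $L=\mathcal L(\theta)$ makes $D=A+BL$ Hurwitz [11]. The linearization of (2) in $K$ is the invertible map $M\mapsto D^\top M+MD$. By the implicit function theorem, $\mathcal K$ and $\mathcal L$ are smooth on the open set of stabilizable parameters [12], and so are Lipschitz on its compact subsets.

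The optimal policy is $U_t=L_\star X_t$, where $L_\star=\mathcal L(\theta_\star)$. We also write $K_\star=\mathcal K(\theta_\star)$. The *regret* $\mathcal R(T)$ of a policy is its total cost on $[0,T]$ minus that of the optimal policy under the same noise. The estimation error is

$$\mathcal E(\theta)=\|A-A_\star\|_{\rm op}+\|B-B_\star\|_{\rm op}.$$

The only martingale limit theorem we need is the law of the iterated logarithm. Every real continuous local martingale $M$ with $M_0=0$ is a time-changed Brownian motion, so almost surely [13, Chs. II and V]

$$M_t^2=O\big((1+\langle M\rangle_t)\log\log(3+\langle M\rangle_t)\big). \tag{3}$$

## III. Randomized-Estimates Policy

### A. The algorithm and its oracle

The policy is given an *oracle* $\mathcal S_0$, a closed set of stabilizable parameters that contains $\theta_\star$. Let $\Pi$ be a measurable nearest-point map onto $\mathcal S_0$ in the Frobenius norm.

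Fix $\gamma>1$ and $\sigma>0$. The episodes are $I_{-1}=[0,1)$ and $I_n=[\gamma^n,\gamma^{n+1})$ for $n\ge0$. The matrices $\Theta_n$ are independent of each other and of $W$. Their entries are independent centered Gaussians with standard deviation

$$\sigma_n=\sigma\,(n\gamma^{-n})^{1/4}.$$

**Algorithm 1** (from [1]). Choose any $\theta_{-1}\in\mathcal S_0$. On $I_n$, apply $U_t=L_nX_t$ with $L_n=\mathcal L(\theta_n)$. For $n\ge0$, writing $Y_t=[X_t^\top,U_t^\top]^\top$, the estimate $\theta_n$ is given by

$$\hat\theta_n=\Big(\int_0^{\gamma^n}dX_t\,Y_t^\top\Big)\Big(\int_0^{\gamma^n}Y_tY_t^\top dt\Big)^{\dagger},\qquad z_n=\hat\theta_n+\Theta_n,\qquad \theta_n=\Pi z_n. \tag{4}$$

Here $\dagger$ denotes the Moore–Penrose inverse. Call a stabilizable $\theta$ *stabilizing* if $A_\star+B_\star\mathcal L(\theta)$ is Hurwitz. The stabilizing parameters form an open neighborhood of $\theta_\star$.

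**Definition 1** (Rounded oracle). The oracle is *rounded* if its elements are stabilizing and $\mathcal S_0=\{\theta:\operatorname{dist}(\theta,\mathcal C)\le r\}$ for some compact convex $\mathcal C$ and some $r>0$.

A Frobenius ball of stabilizing parameters is rounded. Any compact convex oracle of stabilizing parameters becomes rounded after an arbitrarily small enlargement. In [1], stability is imposed through a margin inequality. Lemma 4 checks that, for sets of the above shape, this inequality implies our requirement.

### B. Performance guarantees

For $\gamma^n\le T<\gamma^{n+1}$, the conclusion of [1, Theorem 4] is

$$\mathcal E(\theta_n)^2=O(\omega_{\mathcal E}T^{-1/2}\log T),\qquad \mathcal R(T)=O(\omega_\pi T^{1/2}\log T), \tag{5}$$

where

$$\omega_{\mathcal E}=(d_X+d_U)\Big(\frac{d_X}{\log\gamma}+\frac{d_W\|C\|_{\rm op}^2}{\lambda_{\min}(CC^\top)}\Big),\qquad \omega_\pi=\frac{(\gamma-1)\|C\|_{\rm op}^2\|K_\star\|_{\rm op}^6\|R\|_{\rm op}}{\lambda_{\min}(Q)^2\lambda_{\min}(R)^4}\,\omega_{\mathcal E}.$$

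**Theorem 1** (Estimation error and regret). *Let $\gamma^n\le T<\gamma^{n+1}$. Algorithm 1 satisfies*

$$\mathcal E(\theta_n)^2=O(T^{-1/2}\log^{1/2+\varepsilon}T),\qquad \mathcal R(T)=O(T^{1/2}\log^{1/2+\varepsilon}T)\qquad\text{for every }\varepsilon>0 \tag{6}$$

*in each of the following cases.*

*(a) Almost surely, if $d_X\ge2$ and the oracle is rounded.*

*(b) For any dimensions, any oracle, and any fixed compact set $\mathcal S\subseteq\mathcal S_0$ of stabilizing parameters, almost surely on the event that $z_k\in\mathcal S$ for all large $k$.*

Taking $\varepsilon<1/2$, both quantities in (5) become negligible compared with their stated bounds. Thus (6) implies (5), including its dependence on the dimensions and all other parameters.

The event in (b) is also necessary, in the following sense.

**Corollary 1** (Range of validity). *Let $\theta_\star$ be interior to $\mathcal S_0$. Up to null sets, (5), (6), and the convergence $\theta_n\to\theta_\star$ hold on the same event. If $\mathcal S_0$ is a compact set of stabilizing parameters, this is the event that the projection moves only finitely many $z_n$.*

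*Proof.* We have seen that (6) implies (5), and (5) implies $\theta_n\to\theta_\star$. In that case $\theta_n$ is eventually interior to $\mathcal S_0$, which forces $z_n=\theta_n$. Part (b), with $\mathcal S$ a small closed ball about $\theta_\star$, then gives (6). For the last claim, also apply (b) with $\mathcal S=\mathcal S_0$. ∎

## IV. Oracles That Suppress Exploration

The definition of the oracle in [1] places no restriction on its shape. The next result shows that some restriction is needed, and that the condition $d_X\ge2$ cannot be dropped from Theorem 1(a).

**Proposition 1** (Linear regret). *Consider the scalar system with $\theta_\star=(-4,4)$, $C=Q=R=1$, $X_0=0$, and $\theta_{-1}=(-4,3)$. Let $\mathcal S_0$ be either*

*(i) the neighborhood $\{\theta:\mathcal E(\theta)\le1\}$, or*

*(ii) the rounded set of points within distance $1$ of the segment from $(-3,3.5)$ to $(-4.2,4.4)$.*

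*Both sets satisfy [1, Definition 3] and have $\theta_\star$ in their interior. Nevertheless, with positive probability, $\mathcal E(\theta_n)$ stays bounded away from zero and $\liminf_{T\to\infty}\mathcal R(T)/T>0$.*

## V. Concluding Remarks

The guarantees for the randomized-estimates policy follow from a prediction bound, a small-ball bound, and an induction. Outside the setting of Theorem 1(a), Corollary 1 identifies the event of success, but we do not determine its probability. It remains open to characterize the oracles for which that probability is one.

## Appendix A. Proof of Theorem 1 (Estimation error and regret)

We treat both cases together, using Lemmas 1–3 of Appendix C. In case (a), put $\mathcal S=\mathcal S_0$ and $\mathcal Z=\mathbb R^N$. In case (b), add $\theta_\star$ to $\mathcal S$ and put $\mathcal Z=\mathcal S$. In both cases, $\Pi:\mathcal Z\to\mathcal S$ is 1-Lipschitz and fixes $\theta_\star$. We must prove (6) almost surely on the event

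$$\mathcal G=\{z_k\in\mathcal Z\text{ for all large }k\}.$$

Write

$$\tau(z)=\operatorname{dist}(z,\mathcal S_0),\qquad H_k=\begin{bmatrix}I\\L_k\end{bmatrix},\qquad \Delta_k=L_k-L_{k-1},\qquad E_n=\hat\theta_n-\theta_\star.$$

Fix $\eta>0$, let $p=N+2$, and choose an integer $m\ge 2pd_U+2+1/\eta$.

**Step 1: Nearby feedbacks vary in all directions.** For integers $n>m$ and $j\ge2$, let $\mathcal B_{n,j}$ be the event that there is a unit vector $v\in\mathbb R^{d_U}$ such that, for all $n-m\le k<n$,

$$z_k\in\mathcal Z,\qquad \tau(z_k)\le j,\qquad \|\Delta_k\|\le j^{p+1}\sigma_k,\qquad \|v^\top\Delta_k\|\le j^{1-p}\sigma_k. \tag{7}$$

The unit sphere has a $j^{-2p}$-net with at most $(3j^{2p})^{d_U}$ points. By the third condition in (7), replacing $v$ with the nearest net point at most doubles the bound in the fourth.

Fix a net point $v$. Given the history before $\Theta_k$ is drawn, $L_{k-1}$ is known and $z_k$ is Gaussian with covariance $\sigma_k^2I$. Apply Lemma 3 with $w=v^\top L_{k-1}$ and $\epsilon=2j^{1-p}$. It bounds the conditional probability of the requirements at index $k$ by $c_0j^N\epsilon=2c_0/j$. Successive conditioning and a union bound give

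$$\mathbb P(\mathcal B_{n,j})\le(3j^{2p})^{d_U}(2c_0/j)^m=O(j^{-2-1/\eta}),$$

uniformly in $n$. This is summable over all pairs with $n\le j^{1/\eta}$. By Borel–Cantelli, almost surely, once $n$ is large no event $\mathcal B_{n,j}$ with $j\ge n^\eta$ occurs.

**Step 2: Accuracy propagates.** From now on, work on $\mathcal G$ and put $x_k=\|z_k-\theta_\star\|/\sigma_k$ for $k\ge1$. Gaussian tails and Borel–Cantelli give $\|\Theta_n\|=O(\sigma_n\sqrt{\log n})$. We claim that, for all large $n$ and all integers $j\ge n^\eta$,

$$\max_{n-m-1\le k<n}x_k\le j^p\quad\Longrightarrow\quad x_n\le j^p. \tag{8}$$

The constants below depend on neither $n$ nor $j$.

Assume the left side of (8), and let $n-m\le k<n$. Since $\mathcal L\circ\Pi$ is Lipschitz on $\mathcal Z$ and $j\ge n^\eta$ is large,

$$\|\Delta_k\|\le cj^p\sigma_k\le j^{p+1}\sigma_k.$$

Lemma 2 gives $\|z_k-\theta_\star\|=O(\sqrt{n\log n})$, so

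$$\tau(z_k)\le\|z_k-\theta_\star\|\le\min(n,\,j^p\sigma_k)\le j.$$

The last inequality is clear if $j\ge n$, and otherwise follows from $n^p\sigma_k\le1$. Thus the first three conditions in (7) hold throughout the window. As $\mathcal B_{n,j}$ does not occur and $\sigma_k\ge\sigma_n$,

$$\max_{n-m\le k<n}\|v^\top\Delta_k\|\ge j^{1-p}\sigma_n\|v\|\qquad\text{for all }v\in\mathbb R^{d_U}. \tag{9}$$

On the other hand, $n\gamma^{-n}=(\sigma_n/\sigma)^4$, so Lemma 2 yields

$$\|E_nH_k\|\le c\,\sigma_n^2\sqrt{\log n}\qquad(n-m-1\le k<n).$$

Split $E_n=[E^A,E^B]$. Since $E^B\Delta_k=E_nH_k-E_nH_{k-1}$, applying (9) to each row of $E^B$ gives

$$\|E^B\|\le cj^{p-1}\sigma_n\sqrt{\log n}.$$

The same bound holds for $E^A=E_nH_{n-1}-E^BL_{n-1}$ and for $\Theta_n$. Hence $x_n\le cj^{p-1}\sqrt{\log n}\le j^p$, which proves (8).

Suppose (8) holds for $n\ge n_0$. Choose an integer $j_0$ such that $x_k\le j_0^p$ for $1\le k<n_0$. Induction along the nondecreasing sequence $j_n=\max(j_0,\lceil n^\eta\rceil)$ gives $x_n\le j_n^p$. Taking $\eta=\varepsilon/(2p)$, we obtain

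$$\|\theta_n-\theta_\star\|^2=O(\sigma_n^2n^{2p\eta})=O(\gamma^{-n/2}n^{1/2+\varepsilon}). \tag{10}$$

This is the first bound in (6).

**Step 3: Regret.** Itô's formula for $X_t^\top K_\star X_t$, together with (2), gives

$$\begin{aligned}\int_0^T(X_t^\top QX_t+U_t^\top RU_t)\,dt={}&T\operatorname{tr}(K_\star CC^\top)+\int_0^T\|R^{1/2}(U_t-L_\star X_t)\|^2dt\\&+X_0^\top K_\star X_0-X_T^\top K_\star X_T+2\int_0^TX_t^\top K_\star C\,dW_t.\end{aligned}$$

By Lemma 1 and (3), the second line is $O(\sqrt{T\log\log T})$, both for Algorithm 1 and for the optimal policy. Subtracting the two identities,

$$\mathcal R(T)=\int_0^T\|R^{1/2}(U_t-L_\star X_t)\|^2dt+O(\sqrt{T\log\log T}). \tag{11}$$

By Lemma 1, (10), and the Lipschitz property of $\mathcal L$, the integral is at most

$$c\sum_{k=-1}^{n}\gamma^k\|L_k-L_\star\|^2=O(\gamma^{n/2}n^{1/2+\varepsilon}).$$

This is the second bound in (6). Letting $\varepsilon$ run through a sequence tending to zero completes the proof. ∎

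## Appendix B. Proof of Proposition 1 (Linear regret)

For $\theta=(a,b)$ with $b\ne0$, equation (2) gives $\mathcal L(\theta)=-(a+\|\theta\|)/b$ and $a+b\mathcal L(\theta)=-\|\theta\|$. On both oracles we have

$$a<0<b,\qquad -1<\mathcal L(\theta)<0,\qquad \mathcal E(\theta)<3,\qquad \|\theta\|>3.5.$$

All their elements are therefore stabilizing. The margin inequality required in [1, Definition 3] reduces to $\mathcal E(\theta)<\|\theta\|-\delta_0$, and it holds with $\delta_0=1/2$.

Let $z_\circ=(-4.8,1.6)$. We show that $\mathcal L(\Pi z)=-1/3$ on an open neighborhood $\mathcal N$ of $z_\circ$.

- In (i), the vector $z_\circ-\theta_{-1}=(-0.8,-1.4)$ is interior to the normal cone $\{(x,y):y\le-|x|\}$ at the vertex $\theta_{-1}$. Points near $z_\circ$ project to that vertex.
- In (ii), the oracle has the flat side $\{t\theta_{-1}:0.9\le t\le1.2\}$ with outer normal $\nu=(-0.6,-0.8)$, and $z_\circ=0.96\,\theta_{-1}+1.6\,\nu$. Points near $z_\circ$ project to that side.

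In both cases the projection is a positive multiple of $\theta_{-1}$, whose feedback is $-1/3$.

Now run the system with $U_t=-X_t/3$ forever, and compute $z_n$ from that trajectory by (4). Then

$$\hat\theta_n=\hat D_n\,(0.9,-0.3),\qquad \hat D_n=\frac{\int_0^{\gamma^n}X_t\,dX_t}{\int_0^{\gamma^n}X_t^2\,dt}.$$

By Lemma 1, $\hat D_n\to-16/3$, so $\hat\theta_n\to z_\circ$ almost surely.

Since $\Theta_0=0$, we treat $z_0$ separately. The quantity $\hat D_0=(X_1^2-1)/(2\int_0^1X_t^2dt)$ is continuous at the path $t\mapsto3t/\sqrt{41}$, where it equals $-16/3$. The Ornstein–Uhlenbeck process has full support among continuous paths on $[0,1]$ that start at zero. Hence $\mathbb P(z_0\in\mathcal N)>0$.

Given $W$, the events $\{z_n\in\mathcal N\}$ for $n\ge1$ are independent and have positive probabilities, and their complements have summable probabilities. So, with positive probability, every $z_n$ lies in $\mathcal N$.

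On this event, induction over the episodes shows that Algorithm 1 produces the same trajectory, with $L_n=-1/3$ for all $n$. As $L_\star=1-\sqrt2\ne-1/3$, the estimates stay away from $\theta_\star$. Lemma 1 and (11) give linear regret. ∎

## Appendix C. Auxiliary Lemmas

We keep the notation of Appendix A and set

$$G_k=\int_{I_k}X_tX_t^\top dt,\qquad \xi_k=\int_{I_k}C\,dW_t\,X_t^\top.$$

Lemmas 1 and 2 apply to any policy that uses a feedback $\mathcal L(\theta_k)$ on $I_k$, with $\theta_k$ chosen at the start of $I_k$. Their conclusions hold almost surely on the event that $\theta_k\in\mathcal S$ for all large $k$.

### A. Growth of the state

**Lemma 1.** *We have $\|X_t\|^2=O(\log t)$ and $\|\xi_k\|^2=O(\gamma^k\log k)$. Moreover, $c^{-1}\gamma^kI\preceq G_k\preceq c\gamma^kI$ for all $k\ge-1$.*

*Proof.* For large $k$, the matrices $D_k=A_\star+B_\star L_k$ lie in a compact set of Hurwitz matrices. Hence $\|e^{D_ku}\|\le ce^{-\delta u}$ for all $u\ge0$ and some $\delta>0$.

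By the reflection principle and Borel–Cantelli, the oscillation of $W$ on $[i,i+1]$ is $O(\sqrt{\log i})$. So $\|W_t-W_u\|\le c(1+t-u)\sqrt k$ for $u\le t\le\gamma^{k+1}$. Solving (1) from $s=\gamma^k$ and integrating by parts gives, for $s\le t\le\gamma^{k+1}$,

$$X_t=e^{D_k(t-s)}\big(X_s+C(W_t-W_s)\big)-\int_s^tD_ke^{D_k(t-u)}C(W_t-W_u)\,du.$$

Thus $\|X_t\|\le ce^{-\delta(t-s)}\|X_s\|+c\sqrt k$. At $t=\gamma^{k+1}$, the coefficient of $\|X_s\|$ is eventually below $1/2$. It follows that $\|X_{\gamma^k}\|=O(\sqrt k)$, and then that $\|X_t\|^2=O(\log t)$. In particular, (3) gives $\xi_k=o(\gamma^k)$.

Next, Itô's formula for $X_tX_t^\top$ gives

$$D_kG_k+G_kD_k^\top+|I_k|\,CC^\top=\big[X_tX_t^\top\big]_{\gamma^k}^{\gamma^{k+1}}-\xi_k-\xi_k^\top=o(\gamma^k).$$

Solving this Lyapunov equation,

$$G_k=|I_k|\int_0^\infty e^{D_ku}\big(CC^\top+o(1)\big)e^{D_k^\top u}\,du.$$

Since $CC^\top\succ0$, compactness gives both bounds on $G_k$ for large $k$. The finitely many remaining $G_k$ are positive definite as well. Otherwise $X$ would stay in a hyperplane throughout $I_k$, whereas its quadratic variation there is $|I_k|CC^\top\succ0$.

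We now have $\int_0^T\|X_t\|^2dt=O(T)$, and (3) gives the bound on $\xi_k$. ∎

### B. Prediction error of least squares

**Lemma 2.** *Both $\sum_{k=-1}^{n-1}\gamma^k\|E_nH_k\|^2$ and $\|E_n\|^2$ are $O(n\log n)$.*

*Proof.* Let $V_n=\sum_{k<n}H_kG_kH_k^\top$. By (1) and (4),

$$\hat\theta_n=\Big(\theta_\star V_n+\sum_{k<n}\xi_kH_k^\top\Big)V_n^\dagger.$$

Since every $G_k$ is positive definite, the range of $V_n$ is spanned by the columns of the $H_k$ with $k<n$. Therefore $E_nV_n=\sum_{k<n}\xi_kH_k^\top$. Take the Frobenius inner product with $E_n$, and use Lemma 1 and Cauchy–Schwarz:

$$c^{-1}\sum_{k<n}\gamma^k\|E_nH_k\|^2\le\sum_{k<n}\langle\xi_k,E_nH_k\rangle\le\Big(\sum_{k<n}\gamma^{-k}\|\xi_k\|^2\Big)^{1/2}\Big(\sum_{k<n}\gamma^k\|E_nH_k\|^2\Big)^{1/2}.$$

The first claim follows because $\sum_{k<n}\gamma^{-k}\|\xi_k\|^2=O(n\log n)$.

The range of $V_n$ is constant from some $n_1$ onward. The orthogonal projection onto it can be written as $P=\sum_{k<n_1}H_kM_k$, with matrices $M_k$ that do not depend on $n$. For $n\ge n_1$,

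$$\hat\theta_n=\hat\theta_nP=\theta_\star P+\sum_{k<n_1}(E_nH_k)M_k.$$

So the second claim follows from the first. ∎

### C. Small-ball probability of the optimal feedback

**Lemma 3.** *There is a deterministic $c_0$ with the following property. Let $z\in\mathbb R^N$ be Gaussian with any mean and covariance $s^2I$, where $s>0$. For every unit vector $v\in\mathbb R^{d_U}$, row vector $w$, $j\ge1$, and $0<\epsilon\le1$,*

$$\mathbb P\big(z\in\mathcal Z,\ \tau(z)\le j,\ \|v^\top\mathcal L(\Pi z)-w\|\le\epsilon s\big)\le c_0j^N\epsilon.$$

*Proof.* Let $F\subseteq\mathbb R^N$ be the set defined by the three conditions. We show that $N-1$ Lipschitz coordinates determine a point of $F$ up to a small error. Constants in this proof are deterministic and do not depend on $v,w,j,\epsilon,s$, or the mean.

For $\theta=[A,B]\in\mathcal S$, let $K,L$ be as in (2) and put $\Omega=KA-A^\top K$. Solving (2) for the system gives

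$$\theta=K^{-1}\big[\tfrac12(\Omega+L^\top RL-Q),\ -L^\top R\big]. \tag{12}$$

The matrices $K$ and $\Omega$ are the symmetric and skew-symmetric parts of $J(\theta)=K+\Omega$. By (12) and compactness, $\theta\in\mathcal S$ is a Lipschitz function of $(J(\theta),\mathcal L(\theta))$.

In turn, $z\in\mathcal Z$ is determined by $\theta=\Pi z$ and $\tau(z)$. In case (b), $z=\theta$ and $\tau(z)=0$. In case (a), with $\Pi_{\mathcal C}$ the projection onto $\mathcal C$,

$$z=\theta+\frac{\tau(z)}r\,(\theta-\Pi_{\mathcal C}\theta).$$

Indeed, for $z\notin\mathcal S_0$, the point $\theta$ lies on the segment from $\Pi_{\mathcal C}z$ to $z$, at distance $r$ from $\Pi_{\mathcal C}z=\Pi_{\mathcal C}\theta$. Since $\Pi_{\mathcal C}$ is 1-Lipschitz, this formula is $cj$-Lipschitz in $(\theta,\tau)$ when $\tau\le j$.

Define on $\mathcal Z$ the $c$-Lipschitz map

$$f(z)=\big(J(\Pi z),\ (I-vv^\top)\mathcal L(\Pi z),\ \tau(z)\big).$$

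On $F$, the omitted component $v^\top\mathcal L(\Pi z)$ varies by at most $2\epsilon s$. The two reconstructions above therefore give

$$\|z-z'\|\le cj\big(\|f(z)-f(z')\|+\epsilon s\big)\qquad(z,z'\in F). \tag{13}$$

The first two components of $f$ lie in a linear space of dimension $d_X^2+(d_U-1)d_X=N-d_X$. In case (a) we have $d_X\ge2$, and in case (b) the third component vanishes. In both cases, $f$ takes values in a linear space of dimension at most $N-1$.

Tile $\mathbb R^N$ by cubes $\Gamma$ of side $s$, with a vertex at the mean of $z$. The set $f(F\cap\Gamma)$ has diameter at most $cs$, so it is covered by $c\epsilon^{-(N-1)}$ sets of diameter $\epsilon s$. By (13), the preimage in $F$ of each such set has diameter at most $cj\epsilon s$. Hence

$$\operatorname{vol}(F\cap\Gamma)\le c\,\epsilon^{-(N-1)}(j\epsilon s)^N=cj^N\epsilon s^N.$$

If $\varphi$ is the density of $z$, then

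$$\mathbb P(z\in F)\le cj^N\epsilon\sum_\Gamma s^N\sup_\Gamma\varphi.$$

By scaling, the last sum is a finite constant that depends only on $N$. ∎

### D. The original margin condition

This lemma is not used in the proof of Theorem 1. It only connects Definition 1 with the hypothesis of [1]. Let $\bar\lambda(D)$ be the largest real part of an eigenvalue of $D$. When $D=A+B\mathcal L(\theta)=P^{-1}\Lambda P$ with $\Lambda$ diagonal, the margin inequality [1, Eq. (7)] with parameter $\delta_0>0$ gives

$$\max(1,\|\mathcal L(\theta)\|_{\rm op})\,\mathcal E(\theta)\,\|P\|_{\rm op}\|P^{-1}\|_{\rm op}<-\bar\lambda(D)-\delta_0. \tag{14}$$

**Lemma 4.** *Suppose that $\mathcal S_0$ is the closure of its interior, and that (14) holds at each of its points where $D$ is diagonalizable. Then all elements of $\mathcal S_0$ are stabilizing.*

*Proof.* By the Bauer–Fike theorem [14], every eigenvalue of $D+M$ lies within $\|P\|_{\rm op}\|P^{-1}\|_{\rm op}\|M\|_{\rm op}$ of an eigenvalue of $D$. So (14) implies $\bar\lambda(A_\star+B_\star\mathcal L(\theta))\le-\delta_0$. By continuity, it suffices to show that the points with diagonalizable $D$ are dense in the interior of $\mathcal S_0$.

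Take a skew-symmetric $\Omega$ with distinct eigenvalues, and add $tK^{-1/2}\Omega K^{1/2}$ to $A$. This leaves $K$ and $L$ in (2) unchanged, so it adds the same matrix to $D$. The discriminant of the resulting characteristic polynomial is a nonzero polynomial in $t$. The eigenvalues are therefore distinct for all small $t\ne0$. ∎
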